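\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Robustness against Adversarial Attacks without a Gain Bound using Incremental Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dissipativity-based certificates against adversarial examples draw their guarantee from a Lipschitz bound, which is lost as soon as the output passivity index reaches zero. This work shows that passivity gives robustness by itself. For any incrementally passive layer with bounded outputs, continuous or not, the probability that a random input admits an attack with amplification above $\lambda$ is at most $64\,\cW/\lambda$ in every dimension. For Gaussian inputs, $\cW$ is the Gaussian width of the output set divided by the noise level, and the bound is optimal up to its constant for every output set. We extend the bound to all nonpositive passivity indices, with matching examples, and characterize the quadratic supply rates that imply robustness almost everywhere. As a consequence, every monotone variational inequality on a compact convex set is well conditioned after a Gaussian perturbation of its constant term, and the extragradient method solves it at an explicit linear rate.
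\end{abstract}

\begin{IEEEkeywords}
Adversarial Attacks, Passivity Theory, Monotone Operators, Equilibrium Networks, Smoothed Analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{eural} networks can respond to a small, deliberately chosen change of their input with a large change of their output \cite{szegedy}. The standard system theoretic remedy is a Lipschitz bound. Such bounds can be verified by semidefinite programming \cite{fazlyab} and imposed during training \cite{pauli}, and ReLU networks with layerwise spectral norm bounds are now known to approximate every $1$-Lipschitz map \cite{goujon}.

Aquino \emph{et al.} \cite{aquino} proposed to replace the Lipschitz condition by incremental sector boundedness, which has an input passivity index $\nu$ and an output passivity index $\delta$. To obtain robustness they take $\delta>0$. The sector is then bounded, and the guarantee is once more a Lipschitz bound. The same happens for monotone equilibrium networks, whose certified gain diverges as their strong monotonicity margin vanishes \cite{pabbaraju}. This leaves open the question behind the proposal: does dissipativity protect against attacks in any way that a gain bound does not? Thresholds, vector quantizers, low temperature softmax layers, gradients of convex networks and many optimization layers are all incrementally passive, while their Lipschitz constants are arbitrarily large or infinite.

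In this work, we answer this question. The input $X\in\R^n$ is random. The attacker sees $X$ and may move it to any point, and $L_f(X)$ is the largest amplification that can be achieved. For a layer with indices $\nu,\delta\le0$ and bounded outputs we prove
\begin{equation}\label{eq:main}
\PP\big(L_f(X)>\lambda\big)\le 64\,\big(\cW+2n|\nu|\big)\max\{1/\lambda,\,2|\delta|\},
\end{equation}
where $\cW$ depends only on the input density and the output set. For example, if the outputs are probability vectors and the input contains Gaussian noise of standard deviation $\sigma$, then $\cW\le\sqrt{2\log n}/\sigma$. The result has three features. First, it involves neither the weights nor the size of the layer, and its constant is independent of the dimension. Second, it is tight up to that constant: for every output set in the passive case, and for all $\nu$, $\delta$ and $\lambda$ when the output set is a cube. Third, it applies to layers that are defined implicitly, for which it is a bound on the condition number of the defining problem.

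Incrementally passive static maps are the monotone operators. They are differentiable almost everywhere \cite{mignot}, and their total variation is locally bounded with constants that depend on the dimension \cite{alberti}. The closest quantitative work is \cite{carlier}, which bounds the nearly singular set of the gradient of a convex function, with constants exponential in $n$. The dimension-free estimates of \cite{abt} for Sobolev functions compare two typical points, whereas an attacker chooses the second point. Isolation lemmas \cite{beier,tashma} treat linear optimization over binary vectors, and polynomial smoothed error bounds for matrix games were proved in \cite{anagnostides}. Randomized smoothing \cite{cohen} certifies the average of a network over noise; we certify the network itself at a single noisy input. We know of no earlier dimension-free bound of the form \eqref{eq:main} for general monotone operators. For gradients, a classical contact set argument suffices (Theorem~\ref{thm:reciprocal}). In general there is no potential to work with, and we use instead a dissipation inequality along a Hamiltonian flow that preserves the input distribution.

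\section{Background}

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A \emph{layer} is any map $f$ from $\R^n$ into a compact set $\cY$. It may be a whole network, or the response of a dynamical system over a finite horizon. Unless stated otherwise, $\cY\subset\R^n$. We allow $f(x)$ to be a nonempty set of outputs. For two input output pairs $(x,y)$ and $(x',y')$ we write $\Delta_x=x'-x$ and $\Delta_y=y'-y$.

\paragraph*{Robustness against adversarial attacks}
We measure the vulnerability of one input to attacks of all sizes and directions.

\begin{defn}
The \emph{adversarial gain} $L_f(x)\in[0,\infty]$ is the infimum of the $\lambda>0$ such that $|\Delta_y|\le\lambda|\Delta_x|$ for every output $y$ at $x$ and every input output pair $(x',y')$.
\end{defn}

The Lipschitz constant is $\sup_xL_f(x)$. If $L_f(x)$ is finite, the output at $x$ is unique. An attack of size $\epsilon$ can move the output by more than a margin $m$ only if $L_f(x)>m/\epsilon$. Probabilities of events involving $L_f$ are understood as outer probabilities.

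\begin{defn}
Let $h_\cY(v)=\max_{y\in\cY}\ip{y}{v}$. The \emph{width} of $\cY$ under a density $\rho$ is
\begin{equation}\label{eq:width}
\cW=\max_{\pm}\int_{\R^n}h_\cY\big(\pm\nabla\rho(x)\big)\,dx .
\end{equation}
If $\rho$ only has bounded variation, the integral is taken with respect to the vector measure $\nabla\rho$, using the homogeneity of $h_\cY$.
\end{defn}

Since $\int\nabla\rho=0$, the width does not change when $\cY$ is translated. It also does not change when $\cY$ is replaced by its convex hull. By Jensen's inequality, convolving $\rho$ with a probability measure does not increase it. In particular, let $\xi$ be a standard Gaussian vector and let $X=X_0+\sigma\xi$, with $X_0$ arbitrary and independent of $\xi$. Then
\begin{equation}\label{eq:gauss}
\cW\le w(\cY)/\sigma,\qquad w(\cY)=\E\,h_\cY(\xi),
\end{equation}
with equality for constant $X_0$. The Gaussian width $w(\cY)$ is at most $\sqrt{2\log n}$ for the probability simplex, at most $\sqrt n$ for the unit ball, and equal to $n\sqrt{2/\pi}$ for $[-1,1]^n$.

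\paragraph*{Sector boundedness}
We use the terminology of \cite{aquino}.

\begin{defn}
A layer with outputs in $\R^m$ is \emph{incrementally $(Q,S,R)$ dissipative} if any two input output pairs satisfy
\begin{equation}\label{eq:qsr}
\Delta_y^\top Q\Delta_y+2\Delta_x^\top S\Delta_y+\Delta_x^\top R\Delta_x\ge0,
\end{equation}
where $Q$ and $R$ are symmetric. For $m=n$, the layer is:
\begin{enumerate}
\item \emph{incrementally sector bounded} with indices $\nu$ and $\delta$, if
\begin{equation}\label{eq:sector}
\ip{\Delta_x}{\Delta_y}\ge\nu|\Delta_x|^2+\delta|\Delta_y|^2;
\end{equation}
\item \emph{incrementally passive}, if \eqref{eq:sector} holds with $\nu=\delta=0$;
\item \emph{reciprocal}, if there is a convex $\varphi:\R^n\to\R$ such that every output at $x$ is a subgradient of $\varphi$ at $x$.
\end{enumerate}
\end{defn}

Reciprocal layers are incrementally passive. A positive index can always be lowered to zero, so results for $\nu,\delta\le0$ apply to all sectors.

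\paragraph*{Tools}
We use three classical facts.
\begin{enumerate}
\item[(T1)] \emph{Maximal ergodic inequality} \cite{wiener}. If a flow $\Psi_s$ preserves a probability measure and $G\ge0$ is integrable, then $M=\sup_{s>0}\frac1s\int_0^sG\circ\Psi_r\,dr$ satisfies $\PP(M>\alpha)\le\E G/\alpha$. Ergodic maximal inequalities were used to improve on covering lemmas in high dimension in \cite{stein}.
\item[(T2)] \emph{Knaster--Kuratowski--Mazurkiewicz lemma} \cite{kkm}. Let $C_1,\dots,C_k$ be closed subsets of the probability simplex in $\R^k$. If each point $\mu$ of the simplex belongs to some $C_i$ with $\mu_i>0$, then the sets have a common point.
\item[(T3)] \emph{Area formula} \cite{evans}. A Lipschitz map $J:\R^n\to\R^n$ is differentiable almost everywhere. For a closed set $\cG$ and a Borel function $g\ge0$, we have $\int_{J(\cG)}g\le\int_\cG(g\circ J)|\det DJ|$, with equality if $J$ is injective on $\cG$.
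\end{enumerate}

\section{Certifying Robustness without a Gain Bound}

\paragraph{Adversarial gain of a single layer}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $f$ be an incrementally sector bounded layer with indices $\nu,\delta\le0$ and outputs in a compact set $\cY\subset\R^n$. For each $\lambda>0$ there is a closed set $\cA_\lambda$ on which $L_f\le\lambda$, such that every random input $X$ with a density of bounded variation satisfies
\begin{equation}\label{eq:thm}
\PP(X\notin\cA_\lambda)\le64\,\big(\cW+2n|\nu|\big)\max\{1/\lambda,\,2|\delta|\}.
\end{equation}
\end{thm}

\begin{proof}
We may assume that $\cY$ is convex and contains $0$. Put $t=\max\{1/\lambda,2|\delta|\}$. If $t|\nu|>1/128$, the right side of \eqref{eq:thm} exceeds one and the empty set will do. Otherwise define
\[
\cU=t\cY,\qquad\eta=t\cW,\qquad\beta=\frac{2t|\nu|}{1-2t|\nu|}\le\frac1{63}.
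\]
The proof consists of four claims. The first two construct $\cA_\lambda$, and the last two estimate its probability.

\medskip\noindent
\emph{Claim 1: There is a Lipschitz map $u:\R^n\to\cU$ such that $u(x+ty)=ty$ for all input output pairs, and whose increments satisfy}
\begin{equation}\label{eq:u}
\Phi(\Delta_z,\Delta_u):=|\Delta_u|^2-2\ip{\Delta_u}{\Delta_z}-\beta|\Delta_z|^2\le0 .
\end{equation}

This step follows Minty's change of variables \cite{minty62} and his extension method \cite{minty70}. Set $z=x+ty$ and $u=ty$. Since $t\ge2|\delta|$, inequality \eqref{eq:sector} gives
\[
|\Delta_z|^2\ge(1-2t|\nu|)|\Delta_x|^2+t(t-2|\delta|)|\Delta_y|^2\ge\frac{|\Delta_z-\Delta_u|^2}{1+\beta},
\]
which is \eqref{eq:u}. Thus $u$ is a well defined Lipschitz function of $z$ on a subset of $\R^n$.

To add a point $z$ to its domain, take finitely many known pairs $(z_i,u_i)$ and probability weights $\mu_i$. Let $p=\sum\mu_iu_i\in\cU$ and $\bar z=\sum\mu_iz_i$. Because $\Phi$ is a quadratic form,
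\[
\sum_i\mu_i\Phi(z_i-z,u_i-p)=\frac12\sum_{i,j}\mu_i\mu_j\Phi(z_i-z_j,u_i-u_j)-\beta|\bar z-z|^2\le0 .
\]
Hence $\Phi(z_i-z,u_i-p)\le0$ for some $i$ with $\mu_i>0$. By (T2), one $p\in\cU$ satisfies all of these finitely many inequalities. By compactness of $\cU$, one $p$ satisfies them for all known pairs, and we set $u(z)=p$. Zorn's lemma completes the extension.

\medskip
Define $J_\tau(z)=z-\tau u(z)$ for $0\le\tau\le1$, and
\[
\cG=\big\{z:\ |u(z')-u(z)|\le\tfrac12|z'-z|\text{ for all }z'\in\R^n\big\},\qquad\cA_\lambda=J_1(\cG).
\]
Both sets are closed, because $u$ is continuous and bounded.

\medskip\noindent
\emph{Claim 2: Each $J_\tau$ is injective on $\cG$, and $L_f\le\lambda$ on $\cA_\lambda$.}

For $z\in\cG$ and every $z'\in\R^n$ we have $|J_\tau(z')-J_\tau(z)|\ge|z'-z|/2$, which gives injectivity. Let $x=J_1(z)$ and let $y$ be an output at $x$. Since $J_1(x+ty)=x$, the same inequality forces $x+ty=z$. For any pair $(x',y')$, the definition of $\cG$ now gives $t|\Delta_y|\le\frac12(|\Delta_x|+t|\Delta_y|)$. Hence $|\Delta_y|\le|\Delta_x|/t\le\lambda|\Delta_x|$.

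\medskip
The set $\cA_\lambda$ does not depend on the density $\rho$ of $X$. Gaussian convolutions of $\rho$ converge to $\rho$ in $L^1$ and do not increase $\cW$. We may therefore assume that $\rho$ is smooth, positive and bounded, with integrable gradient. We write $\rho(E)=\int_E\rho$. Let $A=Du$, which is bounded and defined almost everywhere. From \eqref{eq:u} and from integration by parts,
\begin{equation}\label{eq:A}
|Av|^2\le2\ip{v}{Av}+\beta|v|^2\quad(v\in\R^n),\qquad
\int\rho\tr A=-\int\ip{u}{\nabla\rho}\le\eta .
\end{equation}

\medskip\noindent
\emph{Claim 3: $\rho(\cG)\ge1-50(\eta+n\beta)$.}

Let $g=\nabla\log\rho$, and consider the Hamiltonian system
\begin{equation}\label{eq:flow}
\dot z_s=v_s,\qquad\dot v_s=g(z_s),
\end{equation}
where $z_0$ has density $\rho$ and $v_0$ is an independent standard Gaussian vector. The energy $\frac12|v|^2-\log\rho(z)$ is conserved and $\rho$ is bounded. So each trajectory has bounded speed and exists for all times. By Liouville's theorem, the flow preserves the law of $(z_0,v_0)$. Define
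\[
G_0(z,v)=\ip{v}{A(z)v}+\ip{u(z)}{g(z)}+h_\cU(-g(z)),\qquad G=G_0+\beta|v|^2 .
\]
The last two terms of $G_0$ have a nonnegative sum, since $u(z)\in\cU$. With the first part of \eqref{eq:A}, this shows $G\ge0$. By the second part, the means of the first two terms of $G_0$ cancel. Hence
\begin{equation}\label{eq:mean}
\E G\le\eta+n\beta .
\end{equation}
Let $M$ be the maximal function of $G$ from (T1).

By invariance and Fubini's theorem, almost every trajectory is at a point of differentiability of $u$ at almost every time. Fix such a trajectory, with $M<\infty$. For $p\in\cU$, the function
\[
V_p(s)=\ip{u(z_s)-p}{v_s}
\]
is locally Lipschitz and obeys the dissipation inequality
\begin{equation}\label{eq:diss}
\dot V_p=\ip{v_s}{A(z_s)v_s}+\ip{u(z_s)-p}{g(z_s)}\le G_0(z_s,v_s).
\end{equation}
The right side does not depend on $p$. This is what allows one trajectory to control all attacks.

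Take any $z'\in\R^n$ and $s>0$, and put $p=u(z')$ and $q=u(z_s)$. For $0\le r\le s$, integrate \eqref{eq:diss} for $V_p$ over $[0,r]$ and for $V_q$ over $[r,s]$. Since $V_q(s)=0$,
\[
\ip{q-p}{v_r}=V_p(r)-V_q(r)\le V_p(0)+\int_0^sG_0 .
\]
Integrating over $r$ and writing $d=z_s-z_0$ gives
\begin{equation}\label{eq:upper}
\ip{q-p}{d}\le-s\ip{u(z')-u(z_0)}{v_0}+s\int_0^sG_0 .
\end{equation}
On the other hand, put $e=z'-z_0$ and apply \eqref{eq:u} to the points $z_s$ and $z'$. This yields
\begin{equation}\label{eq:lower}
2\ip{q-p}{d}\ge|q-p|^2+2\ip{q-p}{e}-\beta|d-e|^2\ge-(1+2\beta)|e|^2-2\beta|d|^2 .
\end{equation}
As $|d|^2\le s\int_0^s|v_r|^2dr$, inequalities \eqref{eq:upper} and \eqref{eq:lower} imply
\[
\ip{u(z')-u(z_0)}{v_0}\le\int_0^sG+\frac{(1+2\beta)|e|^2}{2s}\le sM+\frac{(1+2\beta)|e|^2}{2s}.
\]
Taking the infimum over $s$, we find that almost surely
\begin{equation}\label{eq:key}
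\ip{u(z')-u(z_0)}{v_0}\le\sqrt{2(1+2\beta)M}\;|z'-z_0|\qquad\text{for all }z'\in\R^n .
\end{equation}

Now fix $z_0\notin\cG$ and a point $z'$ with $|u(z')-u(z_0)|>|z'-z_0|/2$. The component of $v_0$ along $u(z')-u(z_0)$ is a standard normal variable, and exceeds $1.2$ with probability greater than $0.115$. In that event, \eqref{eq:key} forces $M>0.18/(1+2\beta)$. By Fubini's theorem, (T1) and \eqref{eq:mean},
\[
0.115\,\big(1-\rho(\cG)\big)\le\frac{1+2\beta}{0.18}\,(\eta+n\beta).
\]
The claim follows from $1+2\beta\le65/63$.

\medskip\noindent
\emph{Claim 4: $\rho(\cA_\lambda)\ge\rho(\cG)-4(\eta+n\beta)$.}

Let $H=2\tr A+n\beta$. By \eqref{eq:A}, $\|A\|_F^2\le H$ and $\int\rho H\le2\eta+n\beta$. Almost everywhere on $\cG$ we have $\|A\|\le1/2$, and hence $|\tr A^k|\le2^{2-k}\|A\|_F^2$ for $k\ge2$. At such points, for $0\le\tau\le1$,
\[
\log\det(I-\tau A)=-\sum_{k\ge1}\frac{\tau^k}{k}\tr A^k\ge-\tfrac12H-\|A\|_F^2\ge-\tfrac32H .
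\]
So $D=\min_{0\le\tau\le1}\det DJ_\tau$ is positive and at least $1-\frac32H$ there. Moreover,
\[
\rho(J_1(z))\ge\rho(z)-\int_0^1h_\cU\big(\nabla\rho(J_\tau(z))\big)\,d\tau ,
\]
and $h_\cU\ge0$ because $0\in\cU$. Applying (T3) and Claim 2 first to $J_1$ and then to each $J_\tau$,
\begin{align*}
\rho(\cA_\lambda)\ge\int_\cG(\rho\circ J_1)\,D
&\ge\int_\cG\rho D-\int_0^1\!\!\int_\cG h_\cU(\nabla\rho\circ J_\tau)\det DJ_\tau\,dz\,d\tau\\
&\ge\rho(\cG)-\tfrac32(2\eta+n\beta)-\eta ,
\end{align*}
which proves the claim.

\medskip
Claims 3 and 4 give $\PP(X\notin\cA_\lambda)\le54(\eta+n\beta)$. Since $\beta\le\frac{64}{63}\cdot2t|\nu|$, this implies \eqref{eq:thm}.
\end{proof}

The theorem also settles which quadratic supply rates imply robustness. We may assume $R\succeq0$, since otherwise no bounded layer satisfies \eqref{eq:qsr} for all large $\Delta_x$.

\begin{cor}\label{cor:qsr}
Let $R\succeq0$. Every incrementally $(Q,S,R)$ dissipative layer with bounded outputs has finite adversarial gain at almost every input if and only if
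\begin{equation}\label{eq:iff}
Q\preceq0\qquad\text{and}\qquad S^\top S-Q\succ0 .
\end{equation}
In that case, Theorem~\ref{thm:main} applies to $Sf$ with $\delta=0$ and $\nu=-\|R\|/2$, and
\[
\lambda_{\min}(S^\top S-Q)\,L_f^2\le L_{Sf}^2+2L_{Sf}+\|R\| .
\]
\end{cor}

\begin{proof}
Assume \eqref{eq:iff}. Dropping the first term of \eqref{eq:qsr} gives the indices of $Sf$, so $L_{Sf}$ is finite almost everywhere. Inequality \eqref{eq:qsr} also gives $\Delta_y^\top(S^\top S-Q)\Delta_y\le|S\Delta_y|^2+2|\Delta_x||S\Delta_y|+\|R\||\Delta_x|^2$, which is the stated bound.

If \eqref{eq:iff} fails, there is a $y_0\ne0$ such that $c=y_0^\top Qy_0/4$ is positive, or such that $c=0$ and $Sy_0=0$. In both cases the slab $|x^\top Sy_0|\le c$ has interior points. Let $f(x)=y_0$ if $x^\top Sy_0>c$ and $f(x)=0$ if $x^\top Sy_0<-c$. On the slab, let $f$ take only these two values, each on a dense set. Then \eqref{eq:qsr} holds, and $L_f=\infty$ on the slab.
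\end{proof}

\paragraph{Extension for a multi layered neural network}
If a network is sector bounded as a whole, Theorem~\ref{thm:main} applies to it directly. Otherwise the certificates of the layers can be combined, provided that each layer receives its own noise. The noise is drawn once and is known to the attacker.

\begin{thm}\label{thm:cascade}
Consider the network $N(x)=y_l$ defined by $y_0=x$ and $y_i=f_i(W_iy_{i-1}+b_i+\sigma_i\xi_i)$, where $\sigma_i>0$ and the $\xi_i$ are independent standard Gaussian vectors. Suppose that $f_i:\R^{n_i}\to\cY_i$ has indices $\nu_i\le0$ and $\delta_i=0$, and let $K_i=64(w(\cY_i)/\sigma_i+2n_i|\nu_i|)$. For every $x$ and $0<p<1$, with probability at least $1-p$,
\[
L_N(x)\le p^{-2}\prod_{i=1}^l4K_i\|W_i\| .
\]
\end{thm}

\begin{proof}
If some $K_i=0$, the network is constant. Otherwise let $X_i$ be the input of $f_i$, and let $\ell_i$ be the infimum of the rational $\lambda>0$ for which $X_i$ lies in the set $\cA_\lambda$ of $f_i$. Then $L_N(x)\le\prod\ell_i\|W_i\|$. Conditionally on $\xi_1,\dots,\xi_{i-1}$, Theorem~\ref{thm:main} and \eqref{eq:gauss} give $\PP(\ell_i>\tau K_i)\le1/\tau$. The conditional mean of $\sqrt{\ell_i/K_i}$ is thus at most $\int_0^\infty\min\{1,\tau^{-2}\}d\tau=2$. Apply Markov's inequality to the product of these variables.
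\end{proof}

The internal noise cannot be omitted, even for two layers in $\R^2$. Let $\chi$ be a smooth cutoff equal to one on a large ball, and let $\psi(x)=k^{-1}\chi(x)\sin(k^2x_1)$. For large $k$, and then small $\epsilon>0$, the maps
\[
f_1(x)=\big(\tanh x_1,\ \epsilon(\tanh x_2+\psi(x))\big),\qquad f_2(x)=\big(\tanh x_1,\ \tanh(x_2/\epsilon)\big)
\]
have outputs in $[-1,1]^2$ and Jacobians with positive definite symmetric part. So both are incrementally passive. Yet the second output of $f_2\circ f_1$ is $\tanh(\tanh x_2+\psi(x))$, whose derivative in $x_1$ tends to infinity in measure on the ball as $k\to\infty$.

\section{Determining the Worst Case}

In this section we show that no term of \eqref{eq:main} can be improved by more than a universal factor. We begin with passive layers. For reciprocal ones the exact constant can be found, by the contact set argument behind the Alexandrov--Bakelman--Pucci estimate \cite{caffarelli}.

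\begin{thm}\label{thm:reciprocal}
Let $f$ be a reciprocal layer with outputs in $\cY$, and let $X$ have a density of bounded variation. With probability at least $1-2\cW/\lambda$, every attack on $X$ satisfies $\ip{\Delta_x}{\Delta_y}\ge|\Delta_y|^2/\lambda$, and hence $L_f(X)\le\lambda$. Moreover, for $X=\sigma\xi$ and every compact $\cY$,
\begin{equation}\label{eq:exact}
\sup_{f\text{ reciprocal}}\ \sup_{\lambda>0}\ \lambda\,\PP\big(L_f(X)>\lambda\big)=\frac{2\,w(\cY)}{\sigma}.
\end{equation}
\end{thm}

\begin{proof}
As before, assume that $0\in\cY$ and that $\rho$ is smooth. Let $t=2/\lambda$. The potential $\varphi$ is Lipschitz, so for each $z$ the function $\varphi(\cdot)-|\cdot-z|^2/(2t)$ has a maximizer. Let $\cG$ be the closed set of all these maximizers. At a maximizer $x$, the only subgradient is $y=(x-z)/t$. For any pair $(x',y')$ and any $\zeta\in\R^n$,
\[
\varphi(x')+\ip{y'}{\zeta-x'}\le\varphi(\zeta)\le\varphi(x)+\ip{y}{\zeta-x}+|\zeta-x|^2/(2t).
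\]
The choice $\zeta=x+t\Delta_y$ gives
\begin{equation}\label{eq:bregman}
\varphi(x)-\varphi(x')+\ip{y'}{\Delta_x}\ge\tfrac t2|\Delta_y|^2 .
\end{equation}
Adding $\varphi(x')-\varphi(x)-\ip{y}{\Delta_x}\ge0$ proves the claimed inequality at every $x\in\cG$.

If $x'$ also lies in $\cG$, adding \eqref{eq:bregman} to its counterpart at $x'$ gives $\ip{\Delta_x}{\Delta_y}\ge t|\Delta_y|^2$. Thus the maps $J_\tau(x)=x-\tau tf(x)$ are Lipschitz on $\cG$ and injective there for $\tau<1$, and $|J_\tau(x')-J_\tau(x)|$ is nonincreasing in $\tau\in[0,1]$. Extend $f|_\cG$ to a Lipschitz map on $\R^n$. At almost every point of $\cG$, it follows that $|\det DJ_\tau|$ is nonincreasing in $\tau$, and so at most one. Since $J_1(\cG)=\R^n$, (T3) gives
\[
1\le\int_\cG(\rho\circ J_1)|\det DJ_1|
\le\rho(\cG)+t\int_0^1\!\!\int_\cG h_\cY(-\nabla\rho\circ J_\tau)|\det DJ_\tau|\,dx\,d\tau\le\rho(\cG)+t\cW .
\]

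It remains to prove the lower bound in \eqref{eq:exact}. Take finitely many $y_j\in\cY$, and let $f(x)$ maximize $\ip{y_j}{x}$ among them. This reciprocal layer is constant on the interiors of finitely many polyhedral cones. Across a facet $F$ shared by two cones it has a jump normal to $F$, of some size $j_F$. Given a compact part of the relative interior of $F$, for large $\lambda$ the gain exceeds $\lambda$ within normal distance $j_F/\lambda$ of it, on both sides. By the divergence theorem on each cone,
\[
\liminf_{\lambda\to\infty}\lambda\,\PP(L_f(X)>\lambda)\ge2\sum_Fj_F\int_F\rho=2\int\ip{f}{-\nabla\rho}=\frac2\sigma\,\E\max_j\ip{y_j}{\xi}.
\]
Let the points $y_j$ become dense in $\cY$.
\end{proof}

Over all incrementally passive layers, the supremum in \eqref{eq:exact} therefore lies between $2w(\cY)/\sigma$ and $64w(\cY)/\sigma$. The next result covers all nonpositive indices and every level $\lambda$.

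\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\cY=[-1,1]^n$ and $X=\sigma\xi$. For all $\nu,\delta\le0$ and $\lambda>0$, some single-valued layer with these indices satisfies
\[
\PP\big(L_f(X)>\lambda\big)\ge c\min\Big\{1,\ \big(\cW+2n|\nu|\big)\max\{1/\lambda,2|\delta|\}\Big\}.
\]
\end{thm}

\begin{proof}
Write $a=|\delta|$, $b=|\nu|$ and $t=\max\{1/\lambda,2a\}$. We apply one scalar function $\phi$ to every coordinate. If $\phi$ has the required indices, so does the layer. If its gain exceeds $\lambda$ with probability $\pi_0$, the gain of the layer does so with probability at least $1-(1-\pi_0)^n\ge\frac12\min\{1,n\pi_0\}$. Since $\cW=n\sqrt{2/\pi}/\sigma$, it suffices to find one $\phi$ with $\pi_0$ of order $\min\{1,t/\sigma\}$ and one with $\pi_0$ of order $\min\{1,tb\}$.

\emph{1) A relay.} Let $\phi(x)=\operatorname{sign}x$ for $|x|>a$. On $[-a,a]$ let $\phi$ take the values $\pm1$, each on a dense set if $a>0$. When $\Delta_y=2$ we have $\Delta_x\ge-2a$, so $\Delta_x\Delta_y\ge-a\Delta_y^2$. The gain exceeds $\lambda$ for $|x|<a+2/\lambda$, and $a+2/\lambda\ge t/2$.

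\emph{2) A sawtooth.} Suppose $b>0$. Let $\theta=\min\{ab,1\}$, $0<\epsilon\le1/b$ and $I_k=\{x:|x-k\epsilon|\le(1+\theta)\epsilon/2\}$. Assign to each $x$ an integer $k(x)$ with $x\in I_{k(x)}$, using both choices densely in each overlap of positive length. Set $\phi(x)=-b(x-k(x)\epsilon)\in[-1,1]$. Order two points so that $j=k(x')-k(x)\ge0$. Then
\[
\Delta_x\Delta_y+b\Delta_x^2=b\epsilon j\Delta_x .
\]
This is negative only if $j=1$ and $-\theta\epsilon\le\Delta_x<0$. In that case $\Delta_y\ge b\epsilon$, so $a\Delta_y^2\ge b\theta\epsilon^2$. Hence \eqref{eq:sector} holds. The gain exceeds $\lambda$ at distance less than $b\epsilon/(\lambda+b)$ from an overlap. As $\epsilon\to0$, the probability of this periodic set tends to $\min\{1,\theta+2b/(\lambda+b)\}\ge\frac12\min\{1,tb\}$.
\end{proof}

For $\delta=0$, mollifying these examples keeps their indices, so the lower bound holds among smooth layers too. For $\delta<0$ they are discontinuous in an essential way. However, continuity does not restore a polynomial gain.

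\begin{thm}\label{thm:chaos}
Let $a>0$, and let $\operatorname{sat}$ be the projection onto $[-1,1]$. The recurrent layer
\[
y_i=\operatorname{sat}\frac{x_i+q_i}{2a},\qquad q_{i+1}=\operatorname{dist}(q_i-6ay_i,\ 2a\mathbb{Z}),\qquad q_1=0,
\]
where $i=1,\dots,n$, is continuous, piecewise affine, and has indices $\nu=0$ and $\delta=-a$. For $X=\sigma\xi$ there is a $c=c(a/\sigma)>0$ such that $\PP(L_f(X)\ge e^{cn})\to1$ as $n\to\infty$.
\end{thm}

\begin{proof}
The saturation satisfies $\Delta_{y_i}(\Delta_{x_i}+\Delta_{q_i})\ge2a\Delta_{y_i}^2$. Hence
\[
\Delta_{q_{i+1}}^2\le(\Delta_{q_i}-6a\Delta_{y_i})^2\le\Delta_{q_i}^2+12a\big(\Delta_{x_i}\Delta_{y_i}+a\Delta_{y_i}^2\big),
\]
and summing over $i$ gives \eqref{eq:sector}. Almost surely no step lies exactly at the saturation threshold. A sufficiently small change of $q_i$ then doubles in magnitude at an unsaturated step and keeps its magnitude at a saturated one. Suppose that $k\ge2$ steps are unsaturated. Perturbing the input of the first and reading the output of the last gives $L_f\ge3\cdot2^{k-2}/(2a)$. Since $q_i\in[0,a]$, each step with $|X_i|<a$ is unsaturated. The law of large numbers completes the proof.
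\end{proof}

Several observations follow.
\begin{itemize}
\item An incrementally passive system with one saturated output, driven by a noisy input for $n$ steps, has typical adversarial gain $O(n/\sigma)$. A fixed shortage of input passivity keeps this growth linear in $n$. A fixed shortage of output passivity, however small, permits exponential growth. The boundary of polynomial robustness is thus $\delta=0$, and the boundary itself is on the robust side.
\item A Lipschitz bound far above $\cW$ says little about a passive layer. The gain is already at most $64\cW/p$ outside a set of probability $p$.
\item The certificate concerns a distribution of inputs. It does not certify a prescribed input, and Theorem~\ref{thm:lower} shows that passivity cannot.
\item Since $\cA_\lambda$ does not depend on $\rho$, the width in \eqref{eq:thm} may be computed from any integrable majorant of $\rho$ of bounded variation. This covers every bounded density on a convex body.
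\end{itemize}

\section{Applications}

\paragraph{Equilibrium layers}
Let $\cY$ be compact and convex, and let $F:\cY\to\R^n$ be monotone and $\Lambda$-Lipschitz, with $\Lambda>0$. The outputs of the equilibrium layer at $x$ are the solutions $y\in\cY$ of the variational inequality
\begin{equation}\label{eq:vi}
\ip{F(y)-x}{\tilde y-y}\ge0\qquad\text{for all }\tilde y\in\cY .
\end{equation}
This includes linear and semidefinite programs with compact feasible sets, and smooth convex-concave games. We assume no strong monotonicity, polyhedrality or nondegeneracy. With $\Pi$ the projection onto $\cY$, the extragradient method \cite{korpelevich} is
\[
\bar y_k=\Pi\Big(y_k-\frac{F(y_k)-x}{2\Lambda}\Big),\qquad y_{k+1}=\Pi\Big(y_k-\frac{F(\bar y_k)-x}{2\Lambda}\Big).
\]

\begin{thm}\label{thm:vi}
Let $X=x_0+\sigma\xi$, $0<p<1$ and $\lambda=64\,w(\cY)/(\sigma p)$. With probability at least $1-p$, the following statements all hold.
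\begin{enumerate}
\item Problem \eqref{eq:vi} with $x=X$ has a unique solution $y^*$.
\item Every solution $y'$ for any input $x'$ satisfies $|y'-y^*|\le\lambda|x'-X|$.
\item From every starting point in $\cY$, the extragradient iterates for $x=X$ satisfy
\[
|y_{k+1}-y^*|^2\le\Big(1-\frac{3}{4(1+3\Lambda\lambda)^2}\Big)|y_k-y^*|^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\cY$ is not a single point, so that $\lambda>0$. Solutions exist by Brouwer's theorem. Adding \eqref{eq:vi} for two pairs gives $\ip{\Delta_x}{\Delta_y}\ge\ip{F(y')-F(y)}{\Delta_y}\ge0$. Thus Theorem~\ref{thm:main} gives the first two statements.

By the characterization of the projection, $\bar y_k$ solves \eqref{eq:vi} for the input $x'=X+2\Lambda(y_k-\bar y_k)+F(\bar y_k)-F(y_k)$. As $|x'-X|\le3\Lambda|y_k-\bar y_k|$, the second statement yields $|y_k-y^*|\le(1+3\Lambda\lambda)|y_k-\bar y_k|$. Substitute this into the standard estimate $|y_{k+1}-y^*|^2\le|y_k-y^*|^2-\frac34|y_k-\bar y_k|^2$, which holds for the step size $1/(2\Lambda)$ \cite{korpelevich}.
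\end{proof}

The case $F=0$ on a polytope is the example in the proof of Theorem~\ref{thm:reciprocal}, so the order of $\lambda$ cannot be improved.

The theorem also covers the model of \cite{anagnostides}, in which each entry of an $m\times m$ zero-sum game receives independent Gaussian noise of standard deviation $\sigma$. The centered row and column means of the noise are independent of its remaining part. Up to multiples of the all-ones vectors, which have no effect on a simplex, they act as a perturbation of $x$ with standard deviation $\sigma/\sqrt m$. Conditioning on the remaining part gives the explicit value $\lambda=128\sqrt{2m\log m}/(\sigma p)$.

\paragraph{Attacks with an average budget}
An attacker may also be limited only in mean square. This is the same as a shift of the input distribution in the quadratic Wasserstein distance.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $f$ be single-valued and Borel, and let $\delta=0$. Put $K=64(\cW+2n|\nu|)$ and $d_\cY=\operatorname{diam}\cY$. If $\E|X'-X|^2\le\epsilon^2$, then
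\[
\E|f(X')-f(X)|^2\le2\big(d_\cY^2K\epsilon\big)^{2/3}.
\]
\end{cor}

\begin{proof}
Splitting according to whether $X\in\cA_\lambda$ bounds the left side by $\lambda^2\epsilon^2+d_\cY^2K/\lambda$ for every $\lambda>0$. Take $\lambda^3=d_\cY^2K/\epsilon^2$, or a limit in the degenerate cases.
\end{proof}

The corresponding H\"older exponent $1/3$ was obtained in \cite{carlier} for gradients of convex functions. Here it holds for all bounded monotone maps, and for $\nu=0$ the dimension enters only through $\cW$.

\section{Conclusion}

We proved that incremental passivity and bounded outputs limit the effect of all attacks at most inputs, without any Lipschitz assumption and with a constant that is independent of the dimension. The bound has the optimal dependence on the output set and on both passivity indices. It identifies the supply rates that imply robustness, composes across layers with internal noise, and gives a smoothed condition number for every monotone variational inequality on a compact convex set. The best constant is $2$ for reciprocal layers. For general passive layers we have only shown that it lies between $2$ and $64$.

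\end{document}
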